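# Robust Filtering and Control of Linear Systems: beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation and control of a time-varying linear system from noisy outputs, when the noises are only known to be bounded at each step. Under Gaussian noise, the Kalman filter compresses the past into a vector of the dimension $p$ of the state. Under bounded noise, the exact counterpart is a polytope of growing complexity, and the fixed-size filters used in its place have no general guarantee of near-optimality. We construct an observer of order $p$ whose worst-case error is within a factor $81^p$ of the optimum, in every direction, at every time and for every system. It needs no stability, observability or cooperativity assumption. The construction also yields a separation principle. If any output-feedback policy enforces given constraints, convex or not, against noises $81^p$ times larger, then a static feedback of our estimate enforces them against the actual noises. Last, we show that every observer with causally chosen gains loses a factor exponential in $p$, and that every linear filter of polynomial order loses $2^{\Omega(p/\log p)}$.

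## 1 Introduction

A controller that must never fail is usually designed from bounds on its uncertainties. It also rarely sees the whole state. We therefore study a system with state $x_t\in\mathbb R^p$, controls $u_t$ and outputs $y_t$:

$$
x_t=A_tx_{t-1}+B_tu_{t-1}+D_t\omega_t,\qquad y_t=C_tx_t+\Sigma_t\nu_t,\qquad t\ge1. \tag{1}
$$

Here $x_0=0$, and an uncertain initial state can be encoded in $D_1$. The matrix $\Sigma_t$ is diagonal and nonnegative. The matrices are otherwise arbitrary, and the filter learns them one step at a time. We say that the noises have *level* $\kappa$ if $\|\omega_t\|_\infty,\|\nu_t\|_\infty\le\kappa$ for all $t$. The actual noises have level 1.

Let $X_t^\kappa(\mathbf y,\mathbf u)$ be the set of states at time $t$ that are consistent with the past outputs and controls under noises of level $\kappa$, and put

$$
S_t=X_t^1(\mathbf 0,\mathbf 0). \tag{2}
$$

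This symmetric polytope describes the best achievable accuracy. Since $x$ and $-x$ in $S_t$ cannot be told apart, every estimator of $v^\top x_t$ has worst-case error at least $\max_{x\in S_t}v^\top x$. The midpoint of the consistent values attains this bound, because half the difference of two consistent states lies in $S_t$. Accordingly, an estimator has *factor* $\kappa$ if

$$
x_t-\hat x_t\in\kappa S_t\quad\text{for all systems, all times and all noises of level 1.} \tag{3}
$$

Consistent sets go back to Witsenhausen [2] and Schweppe [3]. Their number of facets can grow without bound, so they are replaced in practice by simpler enclosures, and each replacement loses information. This leaves a basic question, to which we know no answer in the literature: *can a filter of fixed size be optimal, for estimation and for control, up to a factor that depends only on $p$?*

Our answer resembles, in outline, the method that Leurent, Efimov and Maillard [1] developed for a fully observed system with unknown parameters. They propagate an interval in well-chosen coordinates, bound its width by a Lyapunov function, and plan against the worst reward in the interval. Their coordinates come from a Metzler assumption. We let the filter choose its coordinates anew at each step, and bound its error by a set that can be compared with the exact consistent set.

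Our first contribution is a pair of interval updates, for disturbances in Section 2 and for measurements in Section 3, that obey the *same* Lyapunov inequality. They can therefore be interleaved indefinitely without compounding their losses. Section 4 concludes that Algorithm 1 has factor

$$
\kappa_p=81^p .
$$

Our second contribution, in Section 5, reduces robust output-feedback control to a fully observed problem in $\mathbb R^p$, at the price of the same factor on the noise level. Our third contribution, in Section 6, shows that exponential growth in $p$ is necessary for observers. Section 7 gives three examples.

**Notation.** For a matrix $Z$ with columns $z_1,\dots,z_k$, we write $[Z]=[z_1,\dots,z_k]=Z[-1,1]^k$. This set is unchanged when a column changes sign. Sums of sets are Minkowski sums. The rows of $C_t$ are $c_{t,i}^\top$, and the diagonal entries of $\Sigma_t$ are $\sigma_{t,i}$. Bold letters denote sequences. Arithmetic is exact, and $0/0=0$.

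> **Algorithm 1: Robust Prediction, Correction and Control**
>
> Set $\hat x\gets0\in\mathbb R^p$ and $Z\gets0\in\mathbb R^{p\times p}$, and apply $u_0=k_0(0)$. For $t=1,2,\dots$:
>
> 1. Set $\hat x\gets A_t\hat x+B_tu_{t-1}$ and $Z\gets A_tZ$.
> 2. For each column $g$ of $D_t$, set $Z\gets\mathrm{Insert}(Z,g)$. (Section 2)
> 3. For each output $i$, set $(Z,l,d_{t,i})\gets\mathrm{Correct}(Z,c_{t,i},\sigma_{t,i})$, then $\hat x\gets\hat x+l\,(y_{t,i}-c_{t,i}^\top\hat x)$. (Section 3)
> 4. Record $\hat x_t=\hat x$ and $Z_t=Z$, and apply $u_t=k_t(\hat x_t)$. (Section 5)

### 1.1 Related Work

When the noises satisfy a single energy bound, the consistent set is an ellipsoid given by Kalman-type equations [4]. The difficulty is specific to bounds that hold at each step.

**Exact methods.** Consistent sets serve as information states for minimax control [5]. Shamma and Tu [6] showed that an optimal peak-to-peak controller can be built from a set-valued observer and a static function of the whole set. Their observer has growing complexity. Optimal linear controllers can have arbitrarily high order, even under state feedback [7].

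**Filters of fixed size.** Ellipsoids [3, 4], parallelotopes [8] and zonotopes [9, 10] are typically updated by minimising a size criterion one step at a time. Interval observers seek coordinates in which the dynamics are cooperative [11]. Dinh and Tran [12] treat time-varying systems in this way, under uniform observability and, in discrete time, invertibility. The guarantees of these methods concern inclusion, stability or one-step optimality. Bako and Andrieu [13] ask for tightness, and observe that the tightest interval estimator appears in general to be infinite-dimensional.

**Output-feedback tubes.** Controlling an estimate under constraints tightened by its error set is a classical *sufficient* condition for safety [14, 15]. We prove that, for our observer, it is also necessary up to a factor on the noise level. The argument is an alternating simulation in the sense of [16].

**Sums or intersections alone.** Without outputs, one faces the wrapping effect of interval analysis [17], which is related to streaming $\ell_1$ subspace embeddings [18]. For a constant state, $S_t$ is an intersection of strips, and its polar is a convex hull that can be approximated with memory independent of the horizon [19]. Filtering requires the two operations to alternate. The layout of our updates is borrowed from square-root Kalman filtering [20], and the correction is a thresholded form of pairwise pivoting [21].

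## 2 State Prediction

The filter maintains the inclusion $x\in\hat x+[Z]$, an interval in the coordinates given by the columns of $Z$. Its conservatism is controlled through a larger set, which appears only in the analysis.

**Definition 1 (Lyapunov set).** For $Z\in\mathbb R^{p\times p}$, let
$$
P(Z)=[\,9^pz_1,\;9^{p-1}z_2,\;\dots,\;9z_p\,].
$$

We have $9[Z]\subseteq P(Z)$ and $P(AZ)=AP(Z)$. Our aim is to update $Z$ so that $[Z]$ remains an outer bound for noises of level 1, while $P(Z)$ remains an *inner* bound for noises of level $\kappa_p$.

To absorb a disturbance $[g]$, we carry $g$ past the columns of $Z$ until nothing is left of it.

**Definition 2 ($\mathrm{Insert}(Z,g)$).** The $p+1$ vectors $g,z_1,\dots,z_p$ are linearly dependent. After changing their signs if needed, write
$$
\lambda_0g=\sum_{k=1}^p\lambda_kz_k,\qquad\lambda\ge0,\quad\lambda\ne0 .
$$
For $k=1,\dots,p$, put $\alpha=\lambda_0/(\lambda_0+\lambda_k)$ and update simultaneously
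$$
z_k\gets\alpha z_k+(1+\alpha)g,\qquad
g\gets(1+2\alpha)\big(\alpha g-(1-\alpha)z_k\big),\qquad
\lambda_0\gets\frac{\lambda_0+\lambda_k}{1+2\alpha}. \tag{4}
$$
Return the resulting matrix.

**Proposition 1 (Prediction).** *If $Z'=\mathrm{Insert}(Z,g)$, then*
$$
[Z]+[g]\subseteq[Z']\qquad\text{and}\qquad P(Z')\subseteq P(Z)+3\cdot9^p\,[g].
$$

The coefficient of $P(Z)$ is exactly one. Any larger coefficient would compound over time.

## 3 State Correction

Consider a scalar measurement $y=c^\top x+\sigma\nu$. We discard it unless it is much sharper than the current interval. Otherwise, we gather all the width along $c$ into one vector, which the measurement then shortens.

**Definition 3 ($\mathrm{Correct}(Z,c,\sigma)$).** Let $s=\sum_k|c^\top z_k|$. If $s\le9^p\sigma$, return $(Z,0,0)$.

Otherwise, put $g=z_1$. For $k=2,\dots,p$, change signs so that $c^\top z_k\ge0$ and $c^\top g\ge0$, and update
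$$
(z_k,g)\gets
\begin{cases}
\big(z_k-\rho g,\ (1+\rho)g\big),\quad \rho=\dfrac{c^\top z_k}{c^\top g}, & \text{if } c^\top z_k\le2c^\top g,\\[2ex]
\big(g-\rho z_k,\ (1+\rho)z_k\big),\quad \rho=\dfrac{c^\top g}{c^\top z_k}, & \text{otherwise.}
\end{cases} \tag{5}
$$
Finally, set $l=g/(c^\top g)$ and $z_1\gets\sigma l$, and return $(Z,l,2g)$.

**Proposition 2 (Correction).** *Let $(Z',l,d)=\mathrm{Correct}(Z,c,\sigma)$.*

1. *If $e\in[Z]$, $|\nu|\le1$ and $\iota=c^\top e+\sigma\nu$, then $e-l\iota\in[Z']$ and $l\iota\in[d]$.*
2. *$P(Z')+[d]\subseteq P(Z)$.*
3. *$|c^\top x|\le\kappa_p\sigma$ for all $x\in P(Z')$.*

The interval $[Z']$ may stick out of $[Z]$, but the Lyapunov set can only shrink. By item 2, it shrinks enough to absorb any jump of the estimate. This is the property on which separation rests.

## 4 Robust Estimation

Let $G_t$ be the matrix with columns $d_{t,i}$. Like $Z_t$ and the gains, it depends only on the system matrices up to time $t$. We call

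$$
\hat x_t=A_t\hat x_{t-1}+B_tu_{t-1}+G_t\eta_t,\qquad\hat x_0=0,\qquad\|\eta_t\|_\infty\le1 \tag{6}
$$

the *reduced system*. It treats the corrections as free disturbances. The next result shows that each of (1) and (6) can imitate the other.

**Proposition 3 (Mutual simulation).** *Fix any control sequence $\mathbf u$.*

1. *Under noises of level 1, the estimate of Algorithm 1 satisfies $x_t\in\hat x_t+[Z_t]$ and follows (6), with $\eta_t$ computed from the data available at time $t$.*
2. *Conversely, take any trajectory of (6), and define the virtual outputs*
$$
\tilde y_{t,i}=c_{t,i}^\top\Big(A_t\hat x_{t-1}+B_tu_{t-1}+\sum_{j\le i}\eta_{t,j}d_{t,j}\Big). \tag{7}
$$
*Then $\hat x_t+P(Z_t)\subseteq X_t^{\kappa_p}(\tilde{\mathbf y},\mathbf u)$ for all $t$.*

**Theorem 1 (Near-optimal filter).** *For every system (1), all controls, all noises of level 1 and all $t$,*
$$
x_t-\hat x_t\in[Z_t]\subseteq\kappa_pS_t,
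\qquad
X_t^1(\mathbf y,\mathbf u)\subseteq\hat x_t+[Z_t]\subseteq X_t^{\kappa_p}(\mathbf y,\mathbf u).
$$

The filter stores $p^2+p$ numbers between steps. An insertion costs $\mathcal O(p^3)$ operations and a correction costs $\mathcal O(p^2)$.

In particular, the enclosures of Algorithm 1 are bounded whenever *any* estimator has bounded worst-case error. The theorem holds for each sequence of matrices, so these may depend on past data. It thus covers the regression of drifting parameters in closed loop, with no excitation assumption.

## 5 Robust Control

The system is now known in advance to the designer of the feedback. A *policy* is any family of maps $u_t=\pi_t(y_1,\dots,y_t)$. Given arbitrary sets $\mathcal K_t$, a policy is *$\kappa$-safe* if $(x_t,u_t)\in\mathcal K_t$ for all $t\ge0$ and all noises of level $\kappa$.

**Theorem 2 (Separation).** *If a $\kappa_p$-safe policy exists, then there are maps $k_t$ on $\mathbb R^p$ such that every trajectory of (6) with $u_t=k_t(\hat x_t)$ satisfies*
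$$
\big(\hat x_t+[Z_t]\big)\times\{u_t\}\subseteq\mathcal K_t\qquad\text{for all }t\ge 0. \tag{8}
$$
*For any maps with this property, Algorithm 1 is 1-safe.*

The competing policy may be nonlinear and remember every output. The filter does not depend on the constraints, which may describe obstacles or finite action sets. For homogeneous costs, the factor on the noise becomes a factor on performance.

**Corollary 1 (Peak-to-peak gain).** *Let $N_t$ be seminorms. If some policy guarantees $\sup_tN_t(x_t,u_t)\le\beta$ for noises of level 1, then Algorithm 1 with suitable maps $k_t$ guarantees $\sup_tN_t(x_t,u_t)\le\kappa_p\beta$.*

The pessimistic objective of [1] extends in the same way. For a bounded reward $R$ and a discount $\gamma\in(0,1)$, let
$$
V^\kappa=\sup_\pi\,\inf_{\mathbf y}\sum_{t\ge0}\gamma^t\inf_{x\in X_t^\kappa(\mathbf y,\mathbf u)}R(x,u_t),
\qquad
\hat V=\sup_{\hat\pi}\,\inf_{\boldsymbol\eta}\sum_{t\ge0}\gamma^t\inf_{x\in\hat x_t+[Z_t]}R(x,u_t).
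$$
In $V^\kappa$, the sequence $\mathbf y$ ranges over outputs whose consistent sets are all nonempty. In $\hat V$, the controls are $u_t=\hat\pi_t(\eta_1,\dots,\eta_t)$ and the dynamics are (6).

**Theorem 3 (Surrogate objective).** $V^{\kappa_p}\le\hat V\le V^1$.

Planning over polytopes can thus be replaced by planning over points of $\mathbb R^p$. As in [1], these objectives take the worst state separately at each time. They bound the true maximin return from below, and Theorem 3 does not control that last gap. Theorem 2 and Corollary 1 have no such gap.

## 6 Lower Bounds

Could better gains make the factor polynomial? Take $B_t=0$. An *observer* is an estimator of the form
$$
\hat x_t=A_t\hat x_{t-1}+L_t(y_t-C_tA_t\hat x_{t-1}),\qquad\hat x_0=0 .
$$
A *linear filter of order $m$* has a memory $f_t=F_tf_{t-1}+H_ty_t\in\mathbb R^m$ with $f_0=0$, and outputs an arbitrary function of $f_t$. In both cases, the coefficients and the output function at time $t$ may be any deterministic functions of the system matrices up to time $t$. The Kalman filter and the filter of Algorithm 1 are observers.

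**Theorem 4 (Price of finite order).**

1. *Every observer has factor at least $(8/7)^{\lfloor(p-1)/2\rfloor}$.*
2. *Every linear filter of order $m\ge1$ has factor at least $2^{\lfloor(p-1)/b\rfloor}$, where $b=\lceil64\ln(4m)\rceil$. For any smaller $\kappa>0$, there are also a system and constraints for which a $\kappa$-safe policy exists, but no feedback $u_t=k_t(f_t)$ is 1-safe.*

With Theorem 1, the optimal factor of an observer is $2^{\Theta(p)}$. The hard systems use singular dynamics and noiseless outputs, both of which Theorem 1 allows.

## 7 Examples

**Kalman filtering.** Let $x_1=\omega_1$ be a scalar that then stays constant and is measured $n$ times with $\sigma=\sqrt n$. With variances set to the squared bounds, the Kalman estimate is half the mean output. Its worst-case error is $(1+\sqrt n)/2$. Algorithm 1 discards these measurements and attains the optimal error 1.

**Ellipsoidal bounding.** Let $A_t=\operatorname{diag}(1,0)$, $D_1=I$ and $D_t=e_2$ for $t\ge2$, with no outputs. Then $S_t=[-1,1]^2$. Consider centred ellipsoids $E_1\supseteq S_1$ and $E_t\supseteq A_tE_{t-1}+[e_2]$, with half-widths $a_t,b_t$ along the axes. Averaging squared support functions at $(v_1,\pm v_2)$ gives
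$$
a_t^2v_1^2+b_t^2v_2^2\ge(a_{t-1}v_1+v_2)^2\qquad\text{for }v\ge0 .
$$
The choice $v=(a_{t-1}/a_t^2,\,1/b_t^2)$ yields $a_{t-1}^2/a_t^2+1/b_t^2\le1$. If $b_t$ is bounded, then $a_t$ grows geometrically. No such recursion stays within a constant factor of $S_t$.

**One correction.** Let $Z=I_3$, $c=(1,1,1)^\top$ and $\sigma=0$. The symmetric gain $c/3$ enlarges every coordinate of the error by $4/3$. Definition 3 instead returns $l=e_1$ and $Z'=(0,\ e_2-e_1,\ e_3-e_1)$. It doubles the error on the first coordinate, where $P(Z)$ has the most room, and leaves the other two unchanged.

## Conclusion

Up to a factor $81^p$ on the noise level, a vector of $\mathbb R^p$ summarises all past data for robust estimation and constrained control. Exponential growth is necessary for observers. The constant is far too large to serve as a practical certificate, although the computed enclosures are valid on their own. We do not claim that the maps $k_t$ can be computed efficiently. It remains open whether nonlinear filters of polynomial size can have a polynomial factor, and whether finite memory suffices for enclosures between $X_t^1$ and $X_t^{1+\varepsilon}$.

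## Broader Impact

These results concern controllers that must run indefinitely with limited memory and hard safety requirements. Their guarantees presuppose a correct model and correct noise bounds. An implementation would also have to account for rounding errors, which we have not analysed.

---

# Supplementary Material

**Outline.** Sections A.1 and A.2 analyse the two updates. Sections A.3 to A.7 derive the estimation and control guarantees. Section A.8 constructs the hard systems.

## A Proofs

### A.1 Proof of Proposition 1

We begin with the inequality shared by the two updates.

**Lemma 1 (One move).** *Let $(z',g')$ be obtained from $(z,g)$ by (4) with any $\alpha\in[0,1]$, or by (5). Then $[z,g]\subseteq[z',g']$, and every seminorm $N$ satisfies*
$$
3N(z')+N(g')\le3N(z)+9N(g). \tag{9}
$$

*Proof.* For (4), put $r=\alpha g-(1-\alpha)z$, so that $g'=(1+2\alpha)r$. Expanding shows that
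$$
z=\alpha z'-(1+\alpha)r,\qquad g=(1-\alpha)z'+\alpha r .
$$
The absolute coefficients of $z'$ sum to 1 and those of $r$ sum to $1+2\alpha$, which gives the inclusion. Moreover,
$$
3N(z')+N(g')\le\big(3\alpha+(1+2\alpha)(1-\alpha)\big)N(z)+\big(3(1+\alpha)+(1+2\alpha)\alpha\big)N(g).
$$
Since $\alpha\le1$ and $1+2\alpha\le3$, the two coefficients are at most 3 and 9.

In the first case of (5), $\rho\in[0,2]$ and $z=z'+\rho g$. Hence $[z,g]\subseteq[z']+(1+\rho)[g]=[z',g']$. The left side of (9) is at most $3N(z)+(1+4\rho)N(g)$, and $1+4\rho\le9$.

In the second case, $\rho\in[0,1/2)$ and $g=z'+\rho z$, which gives the inclusion in the same way. The left side of (9) is at most $(1+4\rho)N(z)+3N(g)$, and $1+4\rho\le3$. ∎

Consider a sweep through columns $j,\dots,p$. Let $g_k$ be the carried vector on reaching column $k$, and $g_{p+1}$ its final value. Multiplying (9) at column $k$ by $3\cdot9^{p-k}$ and summing, we obtain
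$$
\sum_{k=j}^p9^{p-k+1}N(z_k')+3N(g_{p+1})\le\sum_{k=j}^p9^{p-k+1}N(z_k)+3\cdot9^{p-j+1}N(g_j). \tag{10}
$$
For $N(x)=|v^\top x|$, the sum $\sum_{k=1}^p9^{p-k+1}N(z_k)$ is the support function of $P(Z)$ at $v$.

*Proof of Proposition 1.* At column $k$ of Definition 2,
$$
\lambda_0g-\lambda_kz_k=(\lambda_0+\lambda_k)\big(\alpha g-(1-\alpha)z_k\big)=\lambda_0'g',
$$
including when $\lambda_0=\lambda_k=0$. So after column $k$ we have $\lambda_0g=\sum_{i>k}\lambda_iz_i$, with coefficients that are nonnegative and not all zero. After column $p$, this reads $\lambda_0g=0$ with $\lambda_0>0$. Thus $g_{p+1}=0$.

Chaining the inclusions of Lemma 1 gives $[Z]+[g]\subseteq[Z']$. Inequality (10) with $j=1$ is the second inclusion, written in terms of support functions. ∎

### A.2 Proof of Proposition 2

If the measurement is discarded, items 1 and 2 are immediate. For $x\in P(Z)$, we also have $|c^\top x|\le9^ps\le81^p\sigma$.

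Suppose now that $s>9^p\sigma$. Each move (5) gives $c^\top z_k'=0$ and $|c^\top g'|=|c^\top g|+|c^\top z_k|$. The final vector $g$ therefore satisfies $|c^\top g|=s>0$, so $l$ is well defined. Furthermore,
$$
z_1'=\sigma l\in9^{-p}[g]. \tag{11}
$$

*Item 1.* By Lemma 1, $e=\xi g+\sum_{k\ge2}\xi_kz_k'$ with all coefficients in $[-1,1]$. Then $\iota=\xi c^\top g+\sigma\nu$ and $l\iota=\xi g+\nu z_1'$. By (11), this vector lies in $[2g]=[d]$. Also, $e-l\iota=-\nu z_1'+\sum_{k\ge2}\xi_kz_k'\in[Z']$.

*Item 2.* Let $N(x)=|v^\top x|$. By (11), $9^pN(z_1')+N(d)\le3N(g)$. Apply (10) with $j=2$ and $g_2=z_1$, and use $3\cdot9^{p-1}\le9^p$. This gives
$$
\sum_{k=1}^p9^{p-k+1}N(z_k')+N(d)\le\sum_{k=1}^p9^{p-k+1}N(z_k),
$$
which is the claimed inclusion.

*Item 3.* Only the first column of $Z'$ can fail to be orthogonal to $c$. The support function of $P(Z')$ at $\pm c$ therefore equals $9^p\sigma$. ∎

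### A.3 Proof of Proposition 3

*Item 1.* We follow the error $e=x-\hat x$ through one step. If $e\in[Z_{t-1}]$, the predicted error lies in $[A_tZ_{t-1}]+[D_t]$. By Proposition 1, it lies in $[Z]$ after the insertions.

Each innovation equals $c_{t,i}^\top e+\sigma_{t,i}\nu_{t,i}$. By item 1 of Proposition 2, each correction preserves $e\in[Z]$ and moves the estimate by $\eta_{t,i}d_{t,i}$, with $|\eta_{t,i}|\le1$. Explicitly, $\eta_{t,i}$ is the innovation divided by $c_{t,i}^\top d_{t,i}$, or zero if the measurement is discarded.

*Item 2.* Write $X_t=X_t^{\kappa_p}(\tilde{\mathbf y},\mathbf u)$. Since $\Sigma_t$ is diagonal, $X_t$ is the intersection of
$$
Y=A_tX_{t-1}+B_tu_{t-1}+\kappa_p[D_t]
$$
with the strips $\{x:|c_{t,i}^\top x-\tilde y_{t,i}|\le\kappa_p\sigma_{t,i}\}$.

The claim holds at time 0, where both sides are $\{0\}$. Assume it at time $t-1$. Let $Z^{(0)}$ be the matrix after the insertions, and $Z^{(i)}$ the matrix after $i$ corrections. Put $m_0=A_t\hat x_{t-1}+B_tu_{t-1}$ and $m_i=m_{i-1}+\eta_{t,i}d_{t,i}$, so that $\tilde y_{t,i}=c_{t,i}^\top m_i$.

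By Proposition 1 and $3\cdot9^p\le\kappa_p$, we have $m_0+P(Z^{(0)})\subseteq Y$. By item 2 of Proposition 2, the sets $m_i+P(Z^{(i)})$ decrease with $i$. By item 3, the $i$-th set lies in the $i$-th strip. The last set is $\hat x_t+P(Z_t)$, which therefore lies in $X_t$. ∎

### A.4 Proof of Theorem 1

Apply item 2 of Proposition 3 with $\mathbf u=0$ and $\boldsymbol\eta=0$. The virtual outputs vanish, so
$$
9[Z_t]\subseteq P(Z_t)\subseteq X_t^{\kappa_p}(\mathbf 0,\mathbf 0)=\kappa_pS_t .
$$
Together with item 1, this proves the first assertion.

Every state of $X_t^1(\mathbf y,\mathbf u)$ is produced by noises of level 1 that lead to the same estimate. It therefore lies in $\hat x_t+[Z_t]$.

Finally, let $x\in\hat x_t+[Z_t]$. Then $x-x_t\in2[Z_t]\subseteq\frac29\kappa_pS_t$. Add to the actual noises those that produce $x-x_t$ with zero controls and zero outputs. The sum produces $x$ with outputs $\mathbf y$, and has level $1+\frac29\kappa_p\le\kappa_p$. ∎

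### A.5 Proof of Theorem 2

Let $\pi$ be $\kappa_p$-safe. To any admissible sequence $\eta_1,\dots,\eta_t$, associate the *virtual run* defined recursively by (6), (7) and $u_s=\pi_s(\tilde y_1,\dots,\tilde y_s)$.

By Proposition 3, each $x\in\hat x_t+[Z_t]$ is produced by noises of level $\kappa_p$ under these controls, with outputs $\tilde{\mathbf y}$. By induction on time, the same noises produce the same controls and outputs in closed loop with $\pi$. Hence $(x,u_t)\in\mathcal K_t$, and every virtual run satisfies (8).

Let $\Omega_t\subseteq\mathbb R^p$ be the set of endpoints of virtual runs of length $t$, so that $\Omega_0=\{0\}$. For each $\hat x\in\Omega_t$, select one run that ends there, and let $k_t(\hat x)$ be its control $u_t$. Define $k_t$ arbitrarily elsewhere.

Then (8) holds for the pair $(\hat x,k_t(\hat x))$ whenever $\hat x\in\Omega_t$. Extending the selected run by any admissible $\eta$ shows that
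$$
A_{t+1}\hat x+B_{t+1}k_t(\hat x)+G_{t+1}\eta\in\Omega_{t+1}.
$$
So every trajectory of (6) under these maps stays in the sets $\Omega_t$ and satisfies (8).

For the second assertion, item 1 of Proposition 3 shows that the actual estimate follows (6) and that $x_t\in\hat x_t+[Z_t]$. Then (8) gives $(x_t,u_t)\in\mathcal K_t$. ∎

### A.6 Proof of Corollary 1

Let $\pi$ be the given policy. By linearity of (1), the policy $\mathbf y\mapsto\kappa_p\pi_t(\mathbf y/\kappa_p)$ is $\kappa_p$-safe for $\mathcal K_t=\{N_t\le\kappa_p\beta\}$. Apply Theorem 2. ∎

### A.7 Proof of Theorem 3

Given $\pi$, the virtual runs of Section A.5 define a policy $\hat\pi$ for (6). For each $\boldsymbol\eta$, the set $X_t^{\kappa_p}(\tilde{\mathbf y},\mathbf u)$ contains $\hat x_t+[Z_t]$, and in particular is nonempty. The payoff of $\hat\pi$ against $\boldsymbol\eta$ is therefore at least that of $\pi$ against $\tilde{\mathbf y}$. Thus $V^{\kappa_p}\le\hat V$.

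Given $\hat\pi$, feed it the values $\eta_t$ computed by the filter. This defines a policy $\pi$. If all sets $X_t^1(\mathbf y,\mathbf u)$ are nonempty, each prefix of $\mathbf y$ arises from noises of level 1. Then $\boldsymbol\eta$ is admissible, and $X_t^1(\mathbf y,\mathbf u)\subseteq\hat x_t+[Z_t]$. The payoff of $\pi$ against $\mathbf y$ is at least that of $\hat\pi$ against $\boldsymbol\eta$. Thus $\hat V\le V^1$. ∎

### A.8 Proof of Theorem 4

Fix the estimator. Its coefficients depend only on the matrices already revealed, so we may inspect them before choosing the next matrices. The outcome is a fixed system, independent of the noises. Throughout, $\Sigma_t=0$, disturbances have level 1, and $x(i)$ denotes the $i$-th coordinate of $x$.

A *phase* on $I\subseteq\{1,\dots,p\}$ with *exit* $i\in I$ is a finite run of steps with three properties.

- Each $A_t$ is block diagonal with respect to $I$ and its complement, and is the identity on the complement. The rows of $D_t$ and the columns of $C_t$ outside $I$ vanish.
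- In the first step, the $I$-block of $A_t$ is zero. In the last step, $C_t=0$.
- If all outputs of the phase vanish, then $|x(i)|\le1$ at its end.

The outputs of a phase depend only on its own disturbances. The simplest phase is the single step $x(i)\gets\omega$. In both parts below, a phase starts with a step that resets $I$.

**Observers.** Assume that the factor is finite. The error obeys
$$
e_t=(\mathrm{Id}-L_tC_t)(A_te_{t-1}+D_t\omega_t).
$$

*Claim.* After any history, for any $I$ of size $2\ell+1$ and any exit $i\in I$, there are a phase and a disturbance supported on it whose final error satisfies $e(i)=(8/7)^\ell$.

For $\ell=0$, use the simplest phase. For $\ell\ge1$, let $a=(8/7)^{\ell-1}$ and partition $I$ as $J\cup\{i_1,i_2,i_3\}$. Run successively the phases given by induction on $J\cup\{i_k\}$ with exit $i_k$, for $k=1,2,3$.

Consider the error caused by the disturbance of the $k$-th subphase. A later subphase resets this error on its own coordinates. From then on, the error causes no innovation and is unchanged on the other coordinates. Its coordinate $i_k$ thus remains equal to $a$.

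The three disturbances have disjoint supports in time, so we may scale them by any $\xi\in[-1,1]^3$. The resulting error on $(i_1,i_2,i_3)$ is $a(\mathrm{Id}+M)\xi$, where $M$ has zero diagonal. Let $\|M\|_\infty$ be its largest absolute row sum.

If $\|M\|_\infty\ge1/7$, then some $e(i_k)$ can be made at least $8a/7$.

Otherwise, $\|(\mathrm{Id}+M)^{-1}\|_\infty\le7/6$, so these errors cover the cube $\frac{6a}7[-1,1]^3$. Add a step that leaves the state unchanged and measures $x(i_1)+x(i_2)+x(i_3)$. Let $l$ be the observer's gain. The measured sum vanishes on $S_t$, so a finite factor forces $l(i_1)+l(i_2)+l(i_3)=1$. Choose $k$ with $l(i_k)\ge1/3$. The corrected error on $i_k$ can reach
$$
\frac{6a}7\big(|1-l(i_k)|+2\,l(i_k)\big)\ge\frac{6a}7\cdot\frac43=\frac{8a}7 .
$$

In either case, finish with the step $x(i)\gets x(i_k)$, and scale the disturbance down to obtain equality. Vanishing outputs imply $|x(i_k)|\le1$, so this is a phase, and the claim follows.

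Now start at time 0 with $\ell=\lfloor(p-1)/2\rfloor$. At the end, $|x(i)|\le1$ on $S_t$ while $e(i)=(8/7)^\ell$. This proves item 1.

**Linear filters.** Let $n=4m$. There are $s_1,\dots,s_n\in\{-1,1\}^b$ with $|s_j^\top s_k|\le b/4$ for $j\ne k$. Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability at most $n(n-1)e^{-b/32}<1$. Let $W$ be the matrix with rows $s_j^\top$.

*Claim.* After any history, for any $I$ of size $b\ell+1$ and any exit $i\in I$, there are a phase and a disturbance supported on it that ends with $f=0$ and $x(i)=2^\ell$.

For $\ell=0$, use the simplest phase. For $\ell\ge1$, let $a=2^{\ell-1}$. Split $I$ into a block of $b$ coordinates and a remainder $I'$, and fix $i'\in I'$. The first step loads a disturbance $\theta\in[-a,a]^b$ into the block. Then, for $j=1,\dots,n$, run the phase given by induction on $I'$ with exit $i'$, followed by a step that leaves the state unchanged and measures $s_j^\top\theta+x(i')$.

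Scale the disturbance of the $j$-th subphase so that it ends with $x(i')=v_j$, for any chosen $v\in[-a,a]^n$. The outputs of this subphase contribute zero to the memory at its end, and hence at all later times. By linearity, the memory after the last measurement is $T(W\theta+v)$, for a matrix $T\in\mathbb R^{m\times n}$ determined by the steps already fixed.

Linear programming duality gives, for each $j$,
$$
\max\big\{s_j^\top\theta:\ T(W\theta+v)=0,\ \|\theta\|_\infty,\|v\|_\infty\le a\big\}
=a\min_{\lambda\in\operatorname{range}(T^\top)}\big(\|\lambda\|_1+\|s_j-W^\top\lambda\|_1\big). \tag{12}
$$
Suppose that this value is less than $2a$ for every $j$. Let $\lambda^j$ be a minimiser, and $r^j=s_j-W^\top\lambda^j$. Taking the inner product with $s_j$ and using $b\ge4$, we get
$$
b\le b\,\lambda^j(j)+\frac b4\|\lambda^j\|_1+\|r^j\|_1<b\,\lambda^j(j)+\frac b2 .
$$
The $n\times n$ matrix with columns $\lambda^j$ therefore has trace greater than $n/2=2m$. But it has rank at most $m$, and its columns have $\ell_1$ norm less than 2. It thus has at most $m$ nonzero eigenvalues, each of modulus less than 2, which is a contradiction.

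So (12) is at least $2a$ for some $j$. Finish with the step $x(i)\gets s_j^\top\theta$, which has zero output and so keeps a zero memory at zero. A rescaled maximiser of (12) gives the required disturbance. If all outputs vanish, then $s_j^\top\theta$ is the opposite of the exit value of the $j$-th subphase, so $|x(i)|\le1$. The claim follows.

Start at time 0 with $\ell=\lfloor(p-1)/b\rfloor$. The disturbance and its opposite give $x(i)=\pm2^\ell$ with the same memory, whereas $|x(i)|\le1$ on $S_t$. The factor is thus at least $2^\ell$.

Finally, let $\kappa<2^\ell$. Take a scalar control, $B_t=0$, and the single constraint $|u_t-x_t(i)|\le\kappa$ at the final time. Playing the midpoint of the values of $x_t(i)$ consistent at level $\kappa$ is $\kappa$-safe. A feedback of $f_t$ plays the same control for $x_t(i)=\pm2^\ell$, so it is not 1-safe. ∎
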